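# Does the Neural ODE Limit of Linear ResNets Need Compactness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander, Ablin and Peyré proved that the weights of a deep linear residual network (ResNet), trained by gradient flow from a regular initialization with small loss, approach those of a Neural ODE. The limit is Lipschitz, and the error at depth $N$ is $O(1/N)$ over all layers and all training times. We give a short, self-contained proof of this theorem. We compare networks of two arbitrary depths, with an estimate that requires no regularity of the weights. The estimate shows that the weights form a Cauchy sequence, which gives both the limit and the rate. Applied to depths $N$ and $N+1$, it also shows that the limit is Lipschitz. The proof uses neither compactness nor a training equation at infinite depth. It has explicit constants and dispenses with one of the original hypotheses.

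## 1 Introduction

**Problem setup.** A linear ResNet of depth $N$, with weights $\theta^N_0,\dots,\theta^N_{N-1}\in\mathbb R^{d\times d}$, computes
$$x_{n+1}=x_n+\tfrac1N\theta_n^Nx_n. \tag{1}$$
Its continuous counterpart is the Neural ODE $\frac{dx}{ds}=\psi(s)x$ on $[0,1]$. Suppose that networks of all depths start close to one such ODE and are then trained separately. Theorem 1 of Sander, Ablin and Peyré [1] states that, if the initial loss is small, they stay within $O(1/N)$ of a common, evolving Neural ODE for all time.

The proof in [1] first establishes regularity in depth. It uses this regularity to extract a limit, then shows that the limit is unique, and obtains the rate last. We prove the rate first and deduce everything else from it. Our contributions are as follows.

- In Section 3.1, we state the theorem with explicit constants and without the hypothesis on consecutive initial weights (Th. 1). We also obtain the rate $1/N$ for the input-output map, for which [1] states uniform convergence.
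- In Section 3.2, we compare two arbitrary depths. A telescoping identity controls the matrix products of both networks (Lemma 1), and Grönwall's inequality carries this control through training (Lemma 2).
- In Section 3.3, we explain how this comparison yields the theorem and which earlier arguments it makes unnecessary.

Complete proofs are in Appendix A. They use only the basic existence theory of ODEs in finite dimension and Grönwall's inequality.

## 2 Background and related work

**The original proof.** After bounding the weights, [1, Appendices A.1–A.5] proceeds in six steps.

1. A relation between consecutive gradients keeps consecutive weights $O(1/N)$ apart.
2. An Arzelà–Ascoli argument, adapted to step functions and unbounded time, gives a convergent subsequence.
3. An error bound for Euler's scheme gives convergence of the matrix products along that subsequence.
4. Every accumulation point solves a training equation in a function space, whose solution is unique by the Picard–Lindelöf theorem.
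5. Depths $N$ and $2N$ are compared by merging layers in pairs, using step 1.
6. A sum over dyadic depths gives the rate.

**Later large-depth limits.** Marion, Wu, Sander and Biau [2] treat nonlinear ResNets. They also use compactness and uniqueness, and their limit theorems for trained weights state no rate. Chizat [3] obtains rates for general ResNets by comparison with a limit model, over a bounded training horizon. Zhang and Peyré [4] prove convergence in training time for factorized linear ResNets, at finite and at continuous depth. These statements do not contain the theorem of [1], and we know of no earlier simplification of its proof.

**Ideas we borrow.** The bound on the weights (Prop. 1) is the standard small-loss argument; see [5] and, with the same constants, [1, Appendix A.2]. In Lemma 2 we keep the mechanism of step 5: the difference of two residuals obeys a damped equation, and Grönwall's inequality is applied with the square root of the loss as an integrable weight. Related stability arguments appear in [6, Lemma B.2] and [7]. Constructing a limit by comparing two discretizations goes back to Cauchy's existence proof for ODEs. Deducing Lipschitz regularity from approximation by step functions on interlacing grids is classical in approximation theory [8, §3].

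Our contribution is to free the comparison of depths from any regularity or divisibility requirement, after which it suffices for the whole theorem. We reprove each borrowed estimate.

**Notations.** For a matrix, $\|\cdot\|$ is the spectral norm and $|\cdot|$ the Frobenius norm. We use $\|X\|\le|X|$ and
$$\sigma_{\min}(U)\,\sigma_{\min}(V)\,|X|\le|UXV|\le\|U\|\,\|V\|\,|X|.$$
For linear maps acting on matrices, norms and adjoints refer to the Frobenius inner product, and $K\succeq\lambda$ means $\langle X,KX\rangle\ge\lambda|X|^2$ for all $X$. Depth is denoted by $s\in[0,1]$ and training time by $t\ge0$. The norm $\|\cdot\|_\infty$ is a supremum over $s$ only.

## 3 Linear ResNets as a Cauchy sequence

### 3.1 The limit theorem

**Setting.** Divide $[0,1]$ into the cells $[\frac nN,\frac{n+1}N)$ for $0\le n<N$, and add the point $1$ to the last cell. For $s$ in cell $n$, set
$$\psi_N(s)=\theta_n^N,\qquad P_N(s)=\prod_{k<n}\Big(I+\frac{\theta_k^N}N\Big),\qquad Q_N(s)=\prod_{k>n}\Big(I+\frac{\theta_k^N}N\Big).$$
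Larger indices stand on the left, and empty products equal $I$. The network (1) maps $x_0$ to $\Pi^Nx_0$, where $\Pi^N=Q_N(s)(I+\theta_n^N/N)P_N(s)$.

Fix a target $B\in\mathbb R^{d\times d}$ and a data covariance $\Sigma$ with extreme eigenvalues $0<m\le M$. The residual and the loss are
$$R_N=(\Pi^N-B)\Sigma^{1/2},\qquad \ell^N=\tfrac12|R_N|^2.$$
The weights follow the gradient flow $\dot\theta_n^N=-N\nabla_{\theta_n^N}\ell^N$, and $\psi_N(s,t)$ denotes their profile at time $t$. Appendix B matches these conventions with those of [1].

**Gradient.** Define the linear map $J_N(s):H\mapsto Q_N(s)HP_N(s)\Sigma^{1/2}$. For $s$ in cell $n$, the differential of $R_N$ with respect to $\theta_n^N$ is $J_N(s)/N$. By the chain rule,
$$\partial_t\psi_N(s)=-J_N(s)^*R_N,\qquad \dot R_N=-K_NR_N,\qquad K_N=\int_0^1J_N(s)J_N(s)^*\,ds. \tag{2}$$

Put $a=\sqrt{eM}$ and $\lambda=m/e$. The matrices $P_N(s)$ and $Q_N(s)$ contain $N-1$ factors in total. If $\|\psi_N\|_\infty\le\frac12$, the singular values of each factor lie in $[1-\frac1{2N},1+\frac1{2N}]$. Moreover,
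$$\big(1+\tfrac1{2N}\big)^{N-1}\le\sqrt e,\qquad \big(1-\tfrac1{2N}\big)^{N-1}=\big(1+\tfrac1{2N-1}\big)^{-(N-1)}\ge\tfrac1{\sqrt e}.$$
The singular values of $J_N(s)$ then lie in $[\sqrt\lambda,a]$. Thus
$$\|\psi_N\|_\infty\le\tfrac12\quad\Longrightarrow\quad \|P_N\|_\infty,\ \|Q_N\|_\infty\le\sqrt e,\qquad \|J_N\|_\infty\le a,\qquad K_N\succeq\lambda. \tag{3}$$

We work under the small-loss assumption of [1].

**Assumption 1.** For all $N$ and $n$, $\ \|\theta_n^N(0)\|\le\frac14$ and $\sqrt{\ell^N(0)}<\frac{m}{4\sqrt{2Me^3}}$.

The second condition is equivalent to $|R_N(0)|<\frac\lambda{4a}$.

**Proposition 1 (Bounded weights).** *Under Assumption 1, the gradient flow exists for all $t\ge0$ and satisfies*
$$\|\psi_N(\cdot,t)\|_\infty<\frac12,\qquad \|\partial_t\psi_N(\cdot,t)\|_\infty\le\frac\lambda4,\qquad \int_0^\infty a|R_N(t)|\,dt\le\frac14.$$

The proof is in Appendix A.1. The constants in the main theorem are built from
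$$\gamma=\frac{a^2}\lambda=\frac{e^2M}m,\qquad \Gamma=\big(1+4\sqrt d\,\gamma\big)\,e^{2+4\gamma}.$$

**Theorem 1 (The Neural ODE limit).** *Let Assumption 1 hold. Assume that there are $\psi_{\rm init}:[0,1]\to\mathbb R^{d\times d}$ and $C_1\ge0$ such that $\|\psi_N(\cdot,0)-\psi_{\rm init}\|_\infty\le C_1/N$ for all $N$. Set $c=(2C_1+1)\Gamma$. Then there is a map $\psi_\infty:[0,1]\times\mathbb R_+\to\mathbb R^{d\times d}$ with the following properties, for all $N\ge1$, $s,u\in[0,1]$ and $t,\tau\ge0$.*

*(i) The weights converge uniformly:* $\ \|\psi_N(s,t)-\psi_\infty(s,t)\|\le c/N$.

*(ii) The limit is Lipschitz:* $\ \|\psi_\infty(s,t)-\psi_\infty(u,\tau)\|\le2c\,|s-u|+\frac\lambda4|t-\tau|$.

*(iii) If $\Pi^\infty(t)$ is the map $x(0)\mapsto x(1)$ of the Neural ODE $\frac{dx}{ds}=\psi_\infty(s,t)x$, then* $\ \|\Pi^N(t)-\Pi^\infty(t)\|\le4c/N$.

This contains [1, Theorem 1]. That theorem also assumes $\|\theta^N_{n+1}(0)-\theta^N_n(0)\|\le C_0/N$, which we do not need.

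### 3.2 Comparing two depths

For two networks of depths $N\le N'$, define
$$\delta=\|\psi_N-\psi_{N'}\|_\infty+\frac1N.$$
The first lemma does not involve training. It holds because, at every depth, the partial products solve the same integral equation up to a rounding of the endpoint.

**Lemma 1 (Comparison of products).** *If $\|\psi_N\|_\infty\le\frac12$ and $\|\psi_{N'}\|_\infty\le\frac12$, then*
$$\|P_N-P_{N'}\|_\infty\le4\delta,\qquad \|Q_N-Q_{N'}\|_\infty\le4\delta,\qquad \|\Pi^N-\Pi^{N'}\|\le4\delta.$$
*The bounds on $P$ and $\Pi$ also hold for $N'=\infty$. In that case $\psi_\infty$ is any continuous function with $\|\psi_\infty\|_\infty\le\frac12$, the matrix $P_\infty$ solves $\partial_sP_\infty=\psi_\infty P_\infty$ with $P_\infty(0)=I$, and $\Pi^\infty=P_\infty(1)$.*

The second lemma says that training increases $\delta$ by at most a fixed factor.

**Lemma 2 (Comparison during training).** *Under Assumption 1, $\ \delta(t)\le\Gamma\,\delta(0)$ for all $N\le N'<\infty$ and all $t\ge0$.*

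The two lemmas are proved in Appendices A.2 and A.3.

### 3.3 From the comparison to the theorem

**Existence and rate.** Under the hypotheses of Th. 1, $\delta(0)=O(1/N)$ uniformly in $N'\ge N$. By Lemma 2, the sequence $(\psi_N)$ is uniformly Cauchy with the required rate. This removes steps 2, 4 and 6 of the original proof, as well as the merging of layers in step 5.

**Regularity.** The grids of depths $N$ and $N+1$ have no interior point in common. Wherever $\psi_N$ jumps, $\psi_{N+1}$ is therefore locally constant. The two functions are $O(1/N)$ apart, so the jump is $O(1/N)$. This replaces step 1.

**The Neural ODE.** Statement (iii) is the case $N'=\infty$ of Lemma 1, so step 3 needs no separate argument.

Appendix A.4 gives these three deductions in full.

## Conclusion, limitations and future works

The Neural ODE limit of trained linear ResNets follows from one comparison between networks of finite depth. The comparison also covers rougher initializations. If $\varepsilon_N=\|\psi_N(\cdot,0)-\psi_{\rm init}\|_\infty$ tends to zero at any speed, Lemma 2 gives uniform convergence of the weights with error at most $\Gamma(\varepsilon_N+1/N)$.

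Like [1], we treat linear residual functions and require a small initial loss. Our constant is exponential in the condition number $M/m$, and we have not tried to optimize it. It would be interesting to use the same comparison to obtain a time-uniform rate in the nonlinear setting of [2].

---

# APPENDIX

Section A contains the proofs. Section B compares our conventions with those of [1].

## A Proofs

In A.1–A.3, we drop the index $N$ and use a prime for quantities at depth $N'$.

### A.1 Proof of Prop. 1

We begin with an inequality that will be used twice. If $y$ is a $C^1$ curve with $\dot y=-K(t)y+g(t)$ and $K(t)\succeq\lambda$, then
$$|y(t)|+\lambda\int_0^t|y|\le|y(0)|+\int_0^t|g|. \tag{4}$$
Indeed, $|y|$ is locally Lipschitz. Where $y\ne0$, its derivative is $\langle y,\dot y\rangle/|y|\le-\lambda|y|+|g|$. Where $y=0$, it has a minimum, so its derivative vanishes whenever it exists. Integrating gives (4).

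The gradient flow is a polynomial ODE. Let $[0,T)$ be the largest interval on which the solution exists with $\|\psi\|_\infty<\frac12$. For $t<T$, equations (2) and (3) allow us to apply (4) with $y=R$ and $g=0$:
$$|R(t)|+\lambda\int_0^t|R|\le|R(0)|<\frac\lambda{4a}. \tag{5}$$
They also give $\|\partial_t\psi\|_\infty\le a|R|$. Hence
$$\|\psi(\cdot,t)\|_\infty\le\frac14+\frac a\lambda|R(0)|<\frac12.$$
The middle expression does not depend on $t$, so $T=\infty$. The other two bounds follow from (5). ∎

### A.2 Proof of Lemma 1

Let $s_-$ and $s_+$ be the left and right endpoints of the cell containing $s$. Passing layer $k$ adds $\frac1N\theta_kP$ to $P$, which is the integral of $\psi P$ over cell $k$. Summing these increments, and doing the same backwards for $Q$, gives
$$P(s)=I+\int_0^{s_-}\psi P,\qquad \Pi=I+\int_0^1\psi P,\qquad Q(s)=I+\int_{s_+}^1Q\psi. \tag{6}$$
The same identities hold at depth $N'$. For $N'=\infty$, the first two hold with $s'_-=s$.

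We subtract the primed identities from the unprimed ones. By (3), $\|P\|_\infty\le2$, so $\|\psi P\|_\infty\le1$. Both $s_-$ and $s'_-$ lie in $[s-\frac1N,s]$. Replacing $s_-$ by $s'_-$ in (6) therefore changes the integral by at most $\frac1N$. Since
$$\psi P-\psi'P'=(\psi-\psi')P+\psi'(P-P'),$$
we obtain
$$\max\big(\|P-P'\|_\infty,\ \|\Pi-\Pi'\|\big)\le\frac1N+2\|\psi-\psi'\|_\infty+\frac12\|P-P'\|_\infty\le2\delta+\frac12\|P-P'\|_\infty.$$
The left side is finite, so it is at most $4\delta$.

For $Q$, both $s_+$ and $s'_+$ lie in $[s,s+\frac1N]$, and $Q\psi-Q'\psi'=Q(\psi-\psi')+(Q-Q')\psi'$. The same estimate gives $\|Q-Q'\|_\infty\le2\delta+\frac12\|Q-Q'\|_\infty$, hence $\|Q-Q'\|_\infty\le4\delta$. ∎

### A.3 Proof of Lemma 2

By Prop. 1, the bounds (3) and Lemma 1 apply at all times. We have
$$(J-J')H=(Q-Q')HP\Sigma^{1/2}+Q'H(P-P')\Sigma^{1/2},\qquad K-K'=\int_0^1\big[(J-J')J^*+J'(J-J')^*\big]\,ds.$$
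Also $R-R'=(\Pi-\Pi')\Sigma^{1/2}$, with $|\Sigma^{1/2}|\le\sqrt d\,a$. Therefore
$$\|J-J'\|_\infty\le8a\delta,\qquad \|K-K'\|\le16a^2\delta,\qquad |R-R'|\le4\sqrt d\,a\delta. \tag{7}$$

Subtracting the equations (2) at the two depths gives
$$\partial_t(\psi-\psi')=-J'^*(R-R')-(J-J')^*R,\qquad \frac d{dt}(R-R')=-K'(R-R')-(K-K')R.$$
Integrate the first equation and apply (4) to the second. With (7), this yields
$$\delta(t)\le\delta(0)+a\int_0^t|R-R'|+8a\int_0^t|R|\,\delta,$$
$$\lambda\int_0^t|R-R'|\le4\sqrt d\,a\,\delta(0)+16a^2\int_0^t|R|\,\delta.$$
Substituting the second bound into the first, and recalling that $\gamma=a^2/\lambda$, we get
$$\delta(t)\le\big(1+4\sqrt d\,\gamma\big)\,\delta(0)+(8+16\gamma)\int_0^ta|R|\,\delta.$$
The function $\delta$ is continuous, and $\int_0^\infty a|R|\le\frac14$ by Prop. 1. Grönwall's inequality gives
$$\delta(t)\le\big(1+4\sqrt d\,\gamma\big)\,e^{2+4\gamma}\,\delta(0)=\Gamma\,\delta(0).\qquad∎$$

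### A.4 Proof of Th. 1

**(i)** For $N\le N'<\infty$, the triangle inequality through $\psi_{\rm init}$ gives $\delta(0)\le(2C_1+1)/N$. By Lemma 2,
$$\|\psi_N(\cdot,t)-\psi_{N'}(\cdot,t)\|_\infty+\frac1N\le\frac cN\qquad\text{for all }t\ge0. \tag{8}$$
Thus $(\psi_N)$ is uniformly Cauchy on $[0,1]\times\mathbb R_+$. Call its limit $\psi_\infty$. Letting $N'\to\infty$ shows that (8) also holds for $N'=\infty$, which proves (i).

**(ii)** For $0<n<N$,
$$\frac n{N+1}<\frac nN<\frac{n+1}{N+1}.$$
So cell $n$ of depth $N+1$ meets both cell $n-1$ and cell $n$ of depth $N$. By (8), the matrices $\theta^N_{n-1}(t)$ and $\theta_n^N(t)$ are both within $c/N$ of $\theta_n^{N+1}(t)$. Hence
$$\|\theta_n^N(t)-\theta_{n-1}^N(t)\|\le\frac{2c}N. \tag{9}$$
At most $N|s-u|+1$ grid points lie between $s$ and $u$. Together with the bound on $\partial_t\psi_N$ in Prop. 1, this gives
$$\|\psi_N(s,t)-\psi_N(u,\tau)\|\le2c\,|s-u|+\frac{2c}N+\frac\lambda4|t-\tau|.$$
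Letting $N\to\infty$ proves (ii).

**(iii)** For each $t$, the function $\psi_\infty(\cdot,t)$ is continuous by (ii) and has norm at most $\frac12$ by Prop. 1. Lemma 1 and (8), both with $N'=\infty$, give $\|\Pi^N(t)-\Pi^\infty(t)\|\le4c/N$. ∎

## B Conventions

Three conventions in [1] can be read in more than one way. Th. 1 implies the original statement under each reading.

**Normalization of the loss.** The loss displayed in [1] is $2\ell^N$, while the gradient formula given there is that of $\ell^N$ and agrees with (2). Using $2\ell^N$ throughout makes Assumption 1 more restrictive and doubles the speed of the flow. The only effect on Th. 1 is to double the Lipschitz constant in $t$.

**Matrix norm.** If the bound $\frac14$ on the initial weights is taken in Frobenius norm, it implies our bound in spectral norm. Elsewhere in the statement, the choice of norm affects only the constants.

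**Numbering of the layers.** In [1], the profile is $\theta^N_{\lfloor Ns\rfloor}$, and layers are numbered from $0$ in the introduction and from $1$ in the linear case. We number them from $0$. Numbering from $1$, with the first layer used where the index is $0$, shifts the profile by one cell. Under the hypotheses of [1], this changes the initial profile by at most $C_0/N$, so Th. 1 applies with $C_1+C_0$ in place of $C_1$. By (9), the shifted profile stays within $2c/N$ of ours at all times. It therefore has the same limit and the same rate.
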